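# DISCONTINUITY SETS OF BILEVEL SOLUTIONS TO PSEUDOMONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dinh, Hung and Muu proposed to stabilize a pseudomonotone equilibrium problem in a Hilbert space by selecting the solution nearest to a given guess, and asserted that this solution varies continuously with the constraints. We determine how much of this holds for finite-valued bifunctions under their continuity assumptions and their convex-graph hypotheses on the constraints. The selected solution is norm continuous outside a meagre $F_\sigma$ set of parameters, and this cannot be improved even for quadratic data. Every meagre $F_\sigma$ subset of the line, including those of full measure, is the exact discontinuity set of the unique minimizer of a strictly convex quadratic function on the translates of a body in $\ell^2$ defined by two convex quadratic inequalities. A bounded set defined by one such inequality never produces a discontinuity. We also characterize the feasible sets that are stable for all admissible data. Finally, all meagre $F_\sigma$ subsets of a Banach parameter space occur if and only if that space is isomorphic to a Hilbert space.

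**Keywords**: Pseudomonotone equilibrium problem, bilevel optimization, stability, quadratic programming, inverse maximum theorem.
**Mathematics Subject Classifications**: 90C31, 90C33, 49K40, 46B20.

# 1 INTRODUCTION

Let $\mathcal H$ be a real Hilbert space and $T$ a real Banach space of parameters. The symbol $\rightharpoonup$ denotes weak convergence, and $P_K$ is the projection onto a closed convex set $K$. Continuity refers to the norm topologies unless we say otherwise. Given $f:\mathcal H\times\mathcal H\to\mathbb R$ with $f(x,x)=0$ and closed convex sets $C(t)\subset\mathcal H$, consider the equilibrium problem

$$\text{Find } x\in C(t):\ f(x,y)\ge0\quad\forall y\in C(t).\qquad(EP_t)$$

Write $S(t)$ for its solution set. For a guess $x^g\in\mathcal H$, the *bilevel solution* $x(t)$ is the solution of

$$\min\{\|x-x^g\|^2:\ x\in S(t)\}.\qquad(BO_t)$$

Dinh, Hung and Muu [7] give algorithms for $(BO_t)$ when $f$ is pseudomonotone, and in their Section 5 they present it as a regularization of $(EP_t)$. They state that $x(\cdot)$ is continuous at $0$ when $C(\cdot)$ is upper semicontinuous. Their Proposition 5.1 states that $S(\cdot)$ is upper semicontinuous at $0$ when $C(\cdot)$ has a closed convex graph, nonempty values and a bounded value $C(0)$. The first statement is false, and so is the second for the norm topology. We ask exactly how much stability these hypotheses give.

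Several related facts are known. Solution sets of convex programs can jump at individual parameters [2]. Upper semicontinuous compact-valued mappings are generically continuous [9], which yields generic stability results for equilibrium problems [12]. For semialgebraic mappings in finite dimensions the exceptional set has lower dimension [5], whereas smooth convex data allow many pathologies [4].

The closest earlier results are two converses of the maximum theorem in finite dimensions. Komiya [10] realizes upper semicontinuous mappings with compact convex values as solution mappings, but his objective has no joint convexity property. Baes, Diehl and Necoara [1] realize every continuous single-valued mapping on a compact convex set by a jointly convex objective. Neither result treats polynomial data or determines the possible discontinuities under joint convexity.

Under Assumptions $(A_1)$–$(A_3)$ below, a standard semicontinuity argument shows that the discontinuity set of $x(\cdot)$ is a meagre $F_\sigma$ set, that is, a countable union of closed nowhere dense sets. Our contribution has three parts.

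1. For $T=\mathbb R$, every such set occurs in $\ell^2$ with a strictly convex quadratic objective, two convex quadratic constraints and unique solutions. Indeed, every weakly continuous curve on a compact interval is an orthogonal projection of such a solution path. Thus in Hilbert space a quadratic problem can be unstable at almost every parameter. Two is the least possible number of constraints.
2. We give a necessary and sufficient geometric condition on $C(0)$ for $x(\cdot)$ to be continuous for all admissible data. In $\mathbb R^n$ there is a dichotomy: either no discontinuity occurs, or every meagre $F_\sigma$ subset of $\mathbb R$ occurs with a $C^\infty$ convex objective.
3. All meagre $F_\sigma$ subsets of $T$ occur if and only if $T$ is isomorphic to a Hilbert space. The proof includes a jointly convex inverse maximum theorem for multivalued mappings between Hilbert spaces.

Section 2 proves generic continuity, and Section 3 characterizes the stable feasible sets. Section 4 contains the quadratic construction, which is the main result. Section 5 treats general parameter spaces.

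# 2 GENERIC CONTINUITY OF THE BILEVEL SOLUTION

We call a problem *admissible* if the following assumptions hold.

$(A_1)$ $f$ is pseudomonotone on $\mathcal H$, that is, $f(x,y)\ge0\Rightarrow f(y,x)\le0$, and each $f(\cdot,y)$ is weakly upper semicontinuous.

$(A_2)$ Each $f(x,\cdot)$ is convex and lower semicontinuous.

$(A_3)$ The graph of $C(\cdot)$ is closed and convex, $C(t)\ne\emptyset$ for all $t\in T$, and $C:=C(0)$ is bounded.

These are the hypotheses of [7, Proposition 5.1] for a finite-valued $f$. If $g$ is continuous and convex, then $f(x,y)=g(y)-g(x)$ satisfies $(A_1)$ and $(A_2)$, and $S(t)=\operatorname{argmin}_{C(t)}g$. All our examples have this form, and we call $g$ their *objective*.

**Proposition 2.1.** (See [3], [7, Proposition 2.1].) *Under $(A_1)$ and $(A_2)$, the equilibrium problem on a nonempty bounded closed convex set has a nonempty closed convex solution set.*

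Assumption $(A_3)$ allows only translations. Compare [6], where the case of a singleton value is studied.

**Lemma 2.1.** *Assumption $(A_3)$ holds if and only if $C(t)=C+Lt$, where $C$ is nonempty, bounded, closed and convex, and $L:T\to\mathcal H$ is bounded and linear.*

*Proof.* Sufficiency is clear, so assume $(A_3)$. Each $C(t)$ is bounded, because $C(t)+z\subset2C$ for $z\in C(-t)$. Hence
$$\sigma(t,v):=\sup_{x\in C(t)}\langle v,x\rangle$$
is finite and concave in $t$. The function $\sigma(\cdot,v)+\sigma(\cdot,-v)$ is concave and nonnegative on all of $T$, so it is constant. Therefore $\sigma(t,v)=\sigma(0,v)+\ell(t,v)$ with $\ell$ linear in $t$.

Since $\sigma(kt,\cdot)$ is subadditive for every real $k$, the function $\ell(t,\cdot)$ is additive. It is also continuous. Thus $\ell(t,v)=\langle v,Lt\rangle$ with $L$ linear, and $C(t)=C+Lt$.

If $t_n\to0$ and $Lt_n\to z$, closedness of the graph gives $C+z\subset C$, whence $z=0$. So $L$ is bounded by the closed graph theorem. □

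For $w\in\mathcal H$, let $\Sigma(w)$ be the solution set on $C+w$, and put $d(w):=\operatorname{dist}(x^g,\Sigma(w))$.

**Lemma 2.2.** *For an admissible problem, if $w_n\to w$, $x_n\in\Sigma(w_n)$ and $x_n\rightharpoonup x$, then $x\in\Sigma(w)$. The function $d$ is lower semicontinuous.*

*Proof.* Clearly $x\in C+w$. Fix $y\in C+w$ and put $y_n=y+w_n-w$. The function $\sup_nf(x_n,\cdot)$ is finite by $(A_1)$, and convex and lower semicontinuous by $(A_2)$. It is therefore continuous, and bounded above by some $M$ on a closed ball about $y$.

For large $n$, write $y_n=(1-\theta_n)y+\theta_nz_n$ with $z_n$ in that ball and $0\le\theta_n\to0$. Then
$$0\le f(x_n,y_n)\le(1-\theta_n)f(x_n,y)+\theta_nM.$$
By $(A_1)$, $f(x,y)\ge0$. To obtain the last assertion, apply this to weakly convergent subsequences of the bounded sequence $P_{\Sigma(w_n)}(x^g)$. □

**Theorem 2.1.** *For an admissible problem, put $\varphi(t):=\|x(t)-x^g\|=d(Lt)$. Then:*

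a) *$\liminf_{s\to t}\langle x(s)-x(t),x(t)-x^g\rangle\ge0$ for every $t$. If $S(t)$ is a singleton, then $x(\cdot)$ is weakly continuous at $t$.*

b) *$x(\cdot)$ is continuous at $t$ if and only if $\limsup_{s\to t}\varphi(s)\le\varphi(t)$.*

c) *The discontinuity set of $x(\cdot)$ is the union of the closed nowhere dense sets*
$$A_{pq}:=\{\varphi\le p\}\setminus\operatorname{int}\{\varphi\le q\},\qquad p<q\ \text{ rational}.\tag{1}$$

*Proof.* If $s_n\to t$, then $\{x(s_n)\}$ is bounded, and its weak cluster points lie in $S(t)$ by Lemma 2.2. Since $x(t)=P_{S(t)}(x^g)$, this proves a). Part b) follows from a) and the identity
$$\|x(s)-x(t)\|^2=\varphi(s)^2-\varphi(t)^2-2\langle x(s)-x(t),x(t)-x^g\rangle.$$

By b), the discontinuity set is the union of the sets (1). They are closed because $\varphi$ is lower semicontinuous. They have empty interior because every open subset of $\{\varphi\le p\}$ lies in $\operatorname{int}\{\varphi\le q\}$. □

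# 3 STABLE FEASIBLE SETS

**Definition 3.1.** A nonempty bounded closed convex set $C$ is *stable* if $x(\cdot)$ is continuous for every admissible problem with $C(0)=C$ and every guess.

We need two lemmas. The first is the classical condensation of singularities.

**Lemma 3.1.** *Let $D\subset T$ be a meagre $F_\sigma$ set. There is a mapping $\Phi$ with closed graph, whose values are nonempty closed subintervals of $[-1/3,1/3]$, such that $\Phi(t)$ is a singleton for $t\notin D$ and every selection of $\Phi$ has discontinuity set exactly $D$.*

*Proof.* Write $D=\bigcup_{n\ge1}K_n$ with $K_n$ closed and nowhere dense. Put $\Phi_n(t)=[-1,1]$ on $K_n$ and $\Phi_n(t)=\{\sin(1/\operatorname{dist}(t,K_n))\}$ elsewhere, with $\Phi_n=\{0\}$ if $K_n=\emptyset$. Let $\Phi=\sum_n4^{-n}\Phi_n$.

The function $\min\Phi$ is lower semicontinuous and $\max\Phi$ is upper semicontinuous, so the graph is closed. These two functions agree outside $D$, so every selection is continuous there.

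Let $t\in D$, and let $n$ be the first index with $t\in K_n$. The first $n-1$ terms are single-valued and continuous near $t$. On every ball about $t$, the function $\operatorname{dist}(\cdot,K_n)$ takes all sufficiently small positive values, so the $n$th term takes both values $\pm4^{-n}$. The remaining terms contribute at most $4^{-n}/3$ in absolute value. Hence no selection is continuous at $t$. □

We call a function *smooth* if it is $C^\infty$ and it and each of its derivatives are bounded on bounded sets.

**Lemma 3.2.** *Let $g_0$ be a smooth convex function on a separable Hilbert space, and let $\Gamma$ be a subset of that space. Suppose that for each $p\notin\Gamma$ there is a smooth function $a$ such that $a\le0$ on $\Gamma$, $a(p)>0$ and $g_0+a$ is convex. Then there is a smooth convex $g\ge g_0$ with $\{g=g_0\}=\Gamma$.*

*Proof.* By the Lindelöf property, countably many of the sets $\{a>0\}$, say $\{a_k>0\}$, cover the complement of $\Gamma$. Fix a convex $C^\infty$ function $\psi:\mathbb R\to[0,\infty)$ that vanishes exactly on $(-\infty,0]$ and has $\psi'\le1$. Each $g_0+\psi\circ a_k$ is convex, since its Hessian is
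$$\psi''(a_k)\,\nabla a_k\otimes\nabla a_k+\psi'(a_k)\nabla^2(g_0+a_k)+(1-\psi'(a_k))\nabla^2g_0.$$
Choose $0<\varepsilon_k\le2^{-k}$ so that the derivatives of orders $0,\dots,k$ of $\varepsilon_k\,\psi\circ a_k$ have norm at most $2^{-k}$ on the ball of radius $k$. Then $g=g_0+\sum_k\varepsilon_k\,\psi\circ a_k$ has the required properties. □

**Theorem 3.1.** *Let $C\subset\mathcal H$ be bounded, closed and convex. Suppose that for some unit vector $v$, the functional $\langle v,\cdot\rangle$ has two distinct maximizers on $C$. Then for every meagre $F_\sigma$ set $D\subset\mathbb R$ there is a smooth convex objective such that, for $C(t)=C+tv$ and every guess, the discontinuity set of $x(\cdot)$ is exactly $D$. Moreover, no selection of $S(\cdot)$ is continuous at any point of $D$.*

*Proof.* Take $\Phi$ from Lemma 3.1. We apply Lemma 3.2 in $\mathbb R^2$ to the graph of $\Phi$ and $g_0(t,z)=e^{-t}$.

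Suppose that $z_0>\max\Phi(p)$. By upper semicontinuity, there is a smooth $b\ge\max\Phi$ with $b(p)<z_0$ and $b=1$ outside a compact interval. The function $a(t,z)=\kappa(z-b(t))$ is suitable when $\kappa>0$ is so small that $\kappa b''(t)\le e^{-t}$ for all $t$. Points below the graph are treated symmetrically. We obtain a smooth convex $G$ with $G(t,z)\ge e^{-t}$, where equality holds exactly when $z\in\Phi(t)$.

Let $C_v$ be the set of maximizers of $\langle v,\cdot\rangle$ on $C$, and choose $o\pm u\in C_v$ with $u\neq0$. Then $u\perp v$. Put
$$\zeta(x)=\frac{\langle u,x-o\rangle}{\|u\|^2},\qquad g(x)=G(\langle v,x-o\rangle,\zeta(x)).$$
On $C+tv$ we have $\langle v,x-o\rangle\le t$, and hence $g\ge e^{-t}$. Since $\zeta(C_v)\supset[-1,1]$, this bound is attained, and
$$S(t)=tv+\{y\in C_v:\ \zeta(y)\in\Phi(t)\}.$$
Composing a selection of $S$ with $\zeta$ gives a selection of $\Phi$. So every selection of $S$ is discontinuous at every point of $D$.

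Now let $t\notin D$, $s_n\to t$ and $z_n\in\Phi(s_n)$. Put $y=x(t)-tv$. Then $z_n\to\zeta(y)\in[-1/3,1/3]$. Moving $y$ towards $o+u$ or $o-u$ gives points $y_n\in C_v$ with $\zeta(y_n)=z_n$ and $y_n\to y$. Since $y_n+s_nv\in S(s_n)$, Theorem 2.1 b) shows that $x(\cdot)$ is continuous at $t$. □

A square in the plane satisfies the hypothesis, and its translates form a continuous compact-valued mapping. This disproves the continuity assertion in [7, Section 5].

The next theorem says exactly when that assertion can be recovered from the geometry of $C$. For unit balls, its conditions are those studied by Fan and Glicksberg [8].

**Theorem 3.2.** *A bounded closed convex set $C\subset\mathcal H$ with more than one point is stable if and only if*

a) *every nonzero continuous linear functional has exactly one maximizer on $C$;*

b) *$C$ has nonempty interior;*

c) *every sequence in $C$ that converges weakly to a boundary point converges in norm.*

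*Proof.* Assume a)–c), and fix an admissible problem and a parameter $t$.

*Case 1: $S(t)$ contains a point $z\in\operatorname{int}C(t)$.* For $0<\theta\le1$, the point $z_\theta=(1-\theta)x(t)+\theta z$ lies in $S(t)\cap\operatorname{int}C(t)$. The convex function $f(z_\theta,\cdot)$ has a local, hence global, minimum at $z_\theta$. Thus $z_\theta\in S(s)$ for all $s$ near $t$, and
$$\limsup_{s\to t}\varphi(s)\le\|z_\theta-x^g\|.$$
Let $\theta\to0$ and apply Theorem 2.1 b).

*Case 2: $S(t)$ misses $\operatorname{int}C(t)$.* By separation and a), $S(t)$ is a single boundary point. If $s_n\to t$, then $x(s_n)-Ls_n\rightharpoonup x(t)-Lt$ by Theorem 2.1 a). The convergence is strong by c).

Conversely, let $C$ be stable. Theorem 3.1 gives a).

*Claim 1: b) holds.* Choose $o\pm u\in C$ with $u\ne0$, and let $K=[o-u,o+u]$. Take $T=\mathcal H$, $L=I$ and the objective $\operatorname{dist}(\cdot,K)$. For $t$ in the closed convex set $W=K-C$ we have $S(t)=K\cap(C+t)$. In particular, $S(0)=K$.

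Suppose that $0\notin\operatorname{int}W$. Choose $p_n\notin W$ with $p_n\to0$, and put $t_n=P_W(p_n)$, so that $t_n\to0$. If $k\in S(t_n)$, then $k-t_n$ minimizes $\langle p_n-t_n,\cdot\rangle$ on $C$. By a), $S(t_n)$ is a singleton $\{k_n\}$. Stability for the two guesses $o\pm u$ forces both $k_n\to o+u$ and $k_n\to o-u$, which is impossible.

Hence $0\in\operatorname{int}W$. Consequently, there is $\rho>0$ such that whenever $\|w\|\le\rho$ we have $o+w+\tau u\in C$ for some $\tau\in[-1,1]$. Averaging this point with $o-\tau u$ gives $o+w/2\in C$. So $o\in\operatorname{int}C$.

*Claim 2: c) holds.* Suppose that $y_n\in C$, $y_n\rightharpoonup y\in\partial C$ and $\inf_n\|y_n-y\|>0$. By b), there is a unit vector $v$ such that $y$ maximizes $\langle v,\cdot\rangle$ on $C$. Put $z_n=P_C(y_n+v)$ and $v_n=y_n+v-z_n$. Then $z_n$ maximizes $\langle v_n,\cdot\rangle$ on $C$, and
$$\|z_n-y_n\|^2\le\langle v,z_n-y_n\rangle\le\langle v,y-y_n\rangle\to0.$$
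Thus $v_n\to v$. Passing to a subsequence, we may assume that
$$\varepsilon_n:=\langle v,y-z_n\rangle+(1+\operatorname{diam}C)\|v_n-v\|\le4^{-n-2}.$$
Set $t_n=2^{-n}$, $p_n=z_n+t_nv$ and
$$\ell_n(x)=(1-t_n)^2-2(1-t_n)\langle v_n,x-p_n\rangle.$$
We have $\langle v_n,p_k-p_n\rangle\ge t_k-t_n-\varepsilon_k-\varepsilon_n$. For $k\ne n$ this gives
$$\ell_n(p_k)\le(1-t_k)^2-(t_k-t_n)^2+2(\varepsilon_k+\varepsilon_n)\le\ell_k(p_k).$$

So the Lipschitz convex function $g=\sup_n\ell_n$ agrees with $\ell_k$ at $p_k$. By a), $p_k$ is the only minimizer of $\ell_k$ on $C+t_kv$, and hence the only minimizer of $g$ there. Thus $x(t_k)=p_k$ for $C(t)=C+tv$. This sequence converges weakly but not in norm, although $t_k\to0$. This contradicts stability. □

**Corollary 3.1.** *Let $C\subset\mathbb R^n$ be nonempty, compact and convex. If $C$ is a point or a strictly convex body, it is stable. Otherwise every meagre $F_\sigma$ subset of $\mathbb R$ is the discontinuity set for some smooth convex objective on translates of $C$.*

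*Proof.* Condition c) is automatic, and a convex set with empty interior lies in a hyperplane. Apply Theorems 3.1 and 3.2. □

**Corollary 3.2.** *A nonempty bounded set $C=\{x\in\mathcal H:q(x)\le0\}$, where $q$ is a continuous convex quadratic function, is stable.*

*Proof.* A singleton is stable, so suppose that $C$ has two points. Let $\langle Qx,x\rangle$ be the quadratic part of $q$. Since $C$ contains no ray, $q$ is strictly convex, and so $q(o)<0$ for some $o$.

Suppose that $\langle Qu_n,u_n\rangle\to0$ for unit vectors $u_n$, with signs chosen so that $\langle\nabla q(o),u_n\rangle\le0$. Then for each $\rho>0$ we have $o+\rho u_n\in C$ for large $n$, contrary to boundedness. Hence $C$ is a ball for an equivalent Hilbert norm, and Theorem 3.2 applies. □

# 4 INSTABILITY OF QUADRATIC PROBLEMS

The examples in Theorem 3.1 use nonunique solutions and nonpolynomial objectives. In finite dimensions both features are needed. Unique solutions are continuous by Theorem 2.1 a). For polynomial data and $T=\mathbb R$, the mapping $x(\cdot)$ is semialgebraic and has only finitely many discontinuities. We now show that neither feature is needed in $\ell^2$.

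We start from one explicit problem. Let $E=L^2((0,1);\mathbb R^2)$, with closed unit ball $B_E$, and define
$$g_0(\xi)=\frac12\int_0^1(1+a)|\xi(a)|^2\,da-2\int_0^1\xi_1(a)\,da,\qquad v_0(a)=\Big(0,-\frac2{1+a}\Big).$$
For $t\in\mathbb R$, put
$$\mu(t)=\frac{\sqrt{17+16t^2}-1}{2}>1,\qquad y(t)(a)=\frac{2\,(1,t)}{a+\mu(t)}.$$
The curve $y:\mathbb R\to E$ is continuous.

**Lemma 4.1.** a) *The unique minimizer of $g_0$ on $B_E+tv_0$ is $y(t)+tv_0$.*

b) *For every continuous $h:\mathbb R\to\mathbb R$ vanishing at infinity and every $\delta>0$, there is $w\in E$ with*
$$\sup_{t\in\mathbb R}|\langle w,y(t)\rangle-h(t)|\le\delta,\qquad|\langle w,v_0\rangle|\le\delta.$$

*Proof.* a) Since $\mu(\mu+1)=4(1+t^2)$, we have
$$\|y(t)\|^2=\frac{4(1+t^2)}{\mu(\mu+1)}=1,\qquad\nabla g_0(y(t)+tv_0)=-(\mu-1)\,y(t).$$
These are the optimality conditions, and $g_0$ is strongly convex.

b) For $\omega\in L^2(0,1)$, put
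$$\widehat\omega(s)=\int_0^1\frac{\omega(a)}{1+as}\,da,\qquad0\le s\le1.$$
These functions are dense in $C[0,1]$. Indeed, a signed measure $\nu$ that annihilates them satisfies $\int(1+as)^{-1}d\nu(s)=0$ for all $a\in[0,1]$. Expanding at $a=0$ shows that all its moments vanish, so $\nu=0$.

Let $s=s(t)=1/\mu(t)$. This even function maps $[0,\infty)$ homeomorphically onto $(0,s(0)]$, where $s(0)<1$. Both $s$ and $ts$ are bounded. For $w=(w_1,w_2)$,
$$\langle w,y(t)\rangle=2s\,\widehat w_1(s)+2ts\,\widehat w_2(s),\qquad\langle w,v_0\rangle=-2\widehat w_2(1).\tag{2}$$

By uniform approximation, we may assume that $h$ has compact support and that its odd part vanishes near $0$. Its even and odd parts can then be written as $2s\,u_1(s)$ and $2ts\,u_2(s)$, with $u_1,u_2\in C[0,1]$ and $u_2(1)=0$. Choose $\widehat w_i$ sufficiently close to $u_i$ and use (2). □

The idea is to pose the same problem on a subspace of $E$ with a stronger Hilbert norm. The optimality conditions do not change, while Lemma 4.1 b) lets us prescribe the coordinates of the solution.

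**Theorem 4.1.** *Let $\gamma:\mathbb R\to\ell^2$ be bounded and weakly continuous, with $\gamma(t)\rightharpoonup0$ as $|t|\to\infty$, and let $\varepsilon>0$. There are a separable Hilbert space $Z$, a vector $v\in Z$, a number $R>0$, and continuous strictly convex quadratic functions $g,q$ on $\mathcal H=\ell^2\times Z$ with the following properties.*

a) *The set $C=\{x:\ q(x)\le1,\ \|x\|^2\le R^2\}$ contains $0$ in its interior.*

b) *For every $t\in\mathbb R$, the unique minimizer of $g$ on $C+t(0,v)$ is*
$$x(t)=\big(\gamma(t),\ tv+r(t)\big),$$
*where $r:\mathbb R\to Z$ is norm continuous and $\|r(t)\|\le\varepsilon$.*

c) *The optimal value is a real-analytic function of $t$ that does not depend on $\gamma$.*

*Proof.* Each coordinate $\gamma_k$ is continuous and vanishes at infinity. By Lemma 4.1 b), for $k,j\ge1$ there are $w_{kj}\in E$ such that the numbers
$$\eta_{kj}(t):=\langle w_{kj},y(t)\rangle-\gamma_k(t),\qquad\bar\eta_{kj}:=\langle w_{kj},v_0\rangle$$
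have absolute value at most $\varepsilon2^{-k-j}$ for all $t$. Thus $\bar\eta\in\ell^2(\mathbb N^2)$. Also, $\eta:\mathbb R\to\ell^2(\mathbb N^2)$ is norm continuous, with $\|\eta(t)\|\le\varepsilon/3$.

Let $Z=\ell^2(\mathbb N^2)\times E$, with $\|(\eta,\xi)\|^2=\|\eta\|^2+\frac{\varepsilon^2}4\|\xi\|_E^2$. Put
$$v=(\bar\eta,v_0),\qquad r(t)=(\eta(t),y(t)).$$
Then $r$ is continuous and $\|r(t)\|\le\varepsilon$. Consider the closed subspace
$$M=\{(z,\eta,\xi)\in\mathcal H:\ z_k+\eta_{kj}=\langle w_{kj},\xi\rangle\ \ \forall k,j\}.$$
It contains $(0,v)$ and all the points $(\gamma(t),r(t))$.

The bounded operator $U:M\to E$, $U(z,\eta,\xi)=\xi$, is injective. Indeed, $\xi=0$ gives $\eta_{kj}=-z_k$ for all $j$. Square summability in $j$ then forces $z=0$, and so $\eta=0$.

Write $P=P_M$, and define
$$g(x)=g_0(UPx)+\|x-Px\|^2,\qquad q(x)=\|UPx\|_E^2+\|x-Px\|^2.$$
These quadratic functions are continuous, and they are strictly convex because $U$ is injective. Choose $R>\sup_t\|(\gamma(t),r(t))\|$. Then a) holds.

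If $x\in C+t(0,v)$, then $UPx\in B_E+tv_0$. By Lemma 4.1 a),
$$g(x)\ge g_0(y(t)+tv_0),\tag{3}$$
with equality exactly when $x\in M$ and $Ux=y(t)+tv_0$. By injectivity, the only such point is $(\gamma(t),tv+r(t))$. It is feasible, because $q(\gamma(t),r(t))=\|y(t)\|_E^2=1$ and by the choice of $R$. This proves b). The right side of (3) is the optimal value, which proves c). □

A weakly continuous curve on a compact interval extends to a curve satisfying the hypotheses. So, on such an interval, the weak continuity in Theorem 2.1 a) is the only restriction on the first component of the solution path.

**Theorem 4.2.** *For a set $D\subset\mathbb R$, the following are equivalent.*

a) *$D$ is a meagre $F_\sigma$ set.*

b) *$D$ is the discontinuity set of the bilevel solution of an admissible problem.*

c) *$D$ is the discontinuity set of the unique minimizer of a continuous strictly convex quadratic function on $C+tv$, for some $v\in\ell^2$ and some bounded body $C\subset\ell^2$ defined by two continuous convex quadratic inequalities.*

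*Proof.* The implication c) $\Rightarrow$ b) is clear, and b) $\Rightarrow$ a) is Theorem 2.1 c).

Assume a), and write $D=\bigcup_nK_n$ with $K_n$ closed and nowhere dense. For each $n$, let $(\chi_{nj})_j$ be a continuous partition of unity on $\mathbb R\setminus K_n$, with compact supports in that set. Extend these functions by zero, and define
$$\gamma^n(t)=\Big(2^{-n}\sqrt{\chi_{nj}(t)}\Big)_j,\qquad\gamma(t)=(\gamma^n(t))_n\in\ell^2(\mathbb N^2).$$
The curve $\gamma$ is bounded, and its coordinates are continuous with compact support. It therefore satisfies the hypotheses of Theorem 4.1.

The norm of $\gamma^n$ is $0$ on $K_n$ and $2^{-n}$ on the dense open complement. Hence $\gamma^n$ is discontinuous at every point of $K_n$. Elsewhere it is weakly continuous with locally constant norm, so it is continuous. Since the series of orthogonal blocks converges uniformly, the discontinuity set of $\gamma$ is exactly $D$. Theorem 4.1 now gives c). □

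**Remark 4.1.** (i) There are meagre $F_\sigma$ sets containing $0$ whose complement is a null set [11]. For such a set, $S(\cdot)$ is single-valued and fails to be norm upper semicontinuous at $0$ and at almost every other parameter. Thus [7, Proposition 5.1] fails in the norm topology. Since the solutions are unique, no other guess or upper-level objective can restore continuity.

(ii) By Corollary 3.2, two inequalities cannot be replaced by one when $D\ne\emptyset$.

(iii) Without uniqueness, even weak continuity fails on $D$ for convex quadratic data. Add a real variable that appears only in the constraint $\|x\|^2\le R^2$, and take the guess $(0,R)$. The last coordinate of the bilevel solution is then
$$\big(R^2-\|\gamma(t)\|^2-\|r(t)\|^2\big)^{1/2},$$
which is discontinuous exactly on $D$.

# 5 GENERAL PARAMETER SPACES

We first prove an inverse maximum theorem. It combines multivalued mappings, as in [10], with joint convexity, as in [1]. As in [1], the graph is lifted to a paraboloid over the parameter space.

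**Theorem 5.1.** *Let $T$ and $Z$ be Hilbert spaces, $\mathcal H=T\times Z$ and $C(t)=\{t\}\times B_Z$, where $B_Z$ is the closed unit ball.*

a) *Let $\Phi(t)\subset B_Z$ be nonempty closed convex sets such that $t_n\to t$, $z_n\in\Phi(t_n)$ and $z_n\rightharpoonup z$ imply $z\in\Phi(t)$. Then $S(t)=\{t\}\times\Phi(t)$ for some continuous convex objective. If $T$ and $Z$ are separable, the objective can be chosen smooth.*

b) *For $z:T\to B_Z$, the mapping $t\mapsto(t,z(t))$ is the bilevel solution of an admissible problem with these constraints and guess $0$ if and only if*
$$\liminf_{s\to t}\langle z(s)-z(t),z(t)\rangle\ge0\quad\forall t\in T.\tag{4}$$

*Proof.* a) Let $z_0\notin\Phi(p)$. Choose a unit vector $v$ and a number $c$ with
$$\langle v,z_0\rangle>c>m(p),\qquad m(t):=\max_{z\in\Phi(t)}\langle v,z\rangle.$$
The function $m$ is upper semicontinuous and $|m|\le1$. So for some $\kappa\ge1$ we have $m(t)\le c+\kappa\|t-p\|^2$ for all $t$. Put
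$$a(t,z)=\frac{\langle v,z\rangle-c}{\kappa}-\|t-p\|^2.$$
Then $a\le0$ on the graph of $\Phi$, and $a(p,z_0)>0$. Moreover, $a\le\|z\|+1$, and $a+\|t\|^2$ is affine.

Taking the supremum over all these functions, define
$$g(t,z)=\|t\|^2+\max\{0,\ \sup_a a(t,z)\}.$$
This function is convex and bounded on bounded sets, so it is continuous. It equals $\|t\|^2$ exactly on the graph of $\Phi$, as required. In the separable case, use Lemma 3.2 with $g_0=\|t\|^2$ instead.

b) Necessity follows from Theorem 2.1 a). For sufficiency, apply a) to
$$\Phi(t)=\bigcap_{\rho>0}\overline{\operatorname{conv}}\{z(s):\|s-t\|<\rho\}.$$
This mapping has the required closedness property because closed convex sets are weakly closed. The set $\Phi(t)$ contains $z(t)$, and by (4) it lies in $\{y:\langle y-z(t),z(t)\rangle\ge0\}$. Hence $z(t)=P_{\Phi(t)}(0)$. □

**Theorem 5.2.** *Let $T$ be a Banach space. Every meagre $F_\sigma$ subset of $T$ is the discontinuity set of the bilevel solution of some admissible problem, in some Hilbert space $\mathcal H$, if and only if $T$ is isomorphic to a Hilbert space.*

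*Proof.* If $T$ is isomorphic to a Hilbert space, renorm it and apply Theorem 5.1 a), with $Z=\mathbb R$, to the mapping of Lemma 3.1.

Suppose now that $T$ is not isomorphic to a Hilbert space. We construct a closed nowhere dense set $A$ that is never a discontinuity set.

Let $r_k=2^{-k}$ and $V_0=\emptyset$. Given $V_{k-1}$, choose a maximal $3r_k$-separated subset of $\{t:\operatorname{dist}(t,V_{k-1})\ge2r_k\}$. Call the open balls of radius $r_k$ about its points the *holes of generation $k$*, and let $V_k$ be their union with $V_{k-1}$. Put $A=T\setminus\bigcup_kV_k$.

Every point is within $3r_k$ of $V_k$, so the closed set $A$ is nowhere dense. A hole of generation $k$ has distance at least $r_k$ from every other hole of generation at most $k$. In particular, $A$ contains the boundary of every hole.

Suppose that $A$ is the discontinuity set of an admissible problem, and let $\varphi=d\circ L$ be as in Theorem 2.1.

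*Claim 1: If $\varphi\le p$ on the boundary of a ball, then $\varphi\le p$ on the ball.* The operator $L$ is not an isomorphic embedding, so there are unit vectors $v_j\in T$ with $Lv_j\to0$. For $t$ in the ball, choose bounded numbers $s_j\ge0$ such that $t+s_jv_j$ lies on its boundary. By Lemma 2.2,
$$\varphi(t)=d(Lt)\le\liminf_jd(Lt+s_jLv_j)\le p.$$

By Theorem 2.1 c) and the Baire theorem in $A$, there are $p<q$, $a\in A$ and $\rho>0$ such that
$$A\cap B(a,3\rho)\subset A_{pq},\tag{5}$$
where $B(a,r)$ denotes an open ball. Choose $k$ with $r_k<\rho$, and put $O=B(a,2\rho)\setminus\overline{V_k}$.

*Claim 2: $O$ meets $A$.* This is clear if $a\notin\overline{V_k}$. Otherwise, since the holes in $V_k$ are uniformly separated, $a$ lies on the boundary of one of them. Move $a$ radially outward by $r_k/2$. The resulting point lies in $O$. If it is not in $A$, it lies in a hole of generation greater than $k$, and any boundary point of that hole belongs to $A\cap O$.

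Each point of $O$ lies either in $A\cap B(a,3\rho)$ or in a hole of generation greater than $k$, whose boundary is contained in $A\cap B(a,3\rho)$. By (5) and Claim 1, $\varphi\le p$ on the open set $O$. Hence $O\subset\operatorname{int}\{\varphi\le q\}$, and so $O$ misses $A_{pq}$. This contradicts (5) and Claim 2. □

**Conclusion.** Under $(A_1)$–$(A_3)$, the bilevel solution is continuous on a dense $G_\delta$ set of parameters. It is continuous for all admissible data exactly when the feasible set is a point or satisfies the conditions of Theorem 3.2. Without such conditions, nothing more can be said about the set of continuity points when the parameter space is a Hilbert space. For one parameter and $\mathcal H=\ell^2$, this remains true for uniquely solvable convex quadratic problems with two constraints.
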